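# Sharp thresholds and linear convergence in sparse signal reconstruction with deterministic sensing matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be any fixed nonzero $m\times n$ sensing matrix with $m<n$, and let $d$ be the minimum of $\|v\|_1^2/\|v\|_2^2$ over its kernel. For signals with random signs on a random support of density $p$, we prove that $\ell_1$-minimization has a threshold $p_c(A)$ with a transition window of width $O(d^{-1/2})$. Below this window, recovery holds with high probability with a margin between $(p_c-p)/4$ and $2(p_c-p)/p_c$. Consequently, a restarted projection-type algorithm without line search converges linearly to the signal, down to an error proportional to the noise. Its error bound is halved every $O(\operatorname{cond}(A)\sqrt{n/d}/(p_c-p))$ iterations. Suppose further that the rows of $A$ are orthonormal, $d$ and $n-m$ are proportional to $n$, the nonzero entries of the signal are Gaussian, and the noise is small. Then a second, reweighted run converges at a dimension-free rate for densities up to a fixed distance above $p_c$.

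**Mathematics Subject Classifications.** 90C25, 90C33, 94A12, 60C05.

**Keywords.** Compressive sensing, projection-type algorithm, error bound, phase transition, linear convergence.

## 1. Introduction

In compressive sensing, a sparse vector $\bar x\in R^n$ has to be reconstructed from data $y=A\bar x+e$, where $A\in R^{m\times n}$, $m<n$, and $e$ is noise. The usual decoders are

$$\min_{x\in R^n}\ \tfrac12\|Ax-y\|^2+\rho\|x\|_1 \tag{1.1}$$

and its noiseless limit

$$\min\{\|x\|_1 : Ax=A\bar x\}. \tag{1.2}$$

Feng and Wang [12] split $x$ into its positive and negative parts and solved (1.1) by a projection method with a fixed step. Their linear rate involves an error bound constant that they do not estimate. Yet their experiments, on signals with random support and Gaussian entries, take only a few hundred iterations. For which matrices and sparsity levels is such a method fast? A method that converges to a solution of (1.2) is useful only where (1.2) recovers the signal. We show that, for random signals, this necessary condition already yields an explicit error bound once a little room is left in the sparsity.

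Earlier quantitative results are mainly of two kinds. The first assumes a restricted isometry, restricted eigenvalue or robust null space condition, and derives error bounds or linear rates from it [8, 9, 22, 26]. The uniform versions of these conditions concern all sparse signals, and in general they fail well before typical signals stop being recovered.

The second kind reaches the threshold for typical signals, but uses the distribution of a random matrix. Sharp thresholds are known for Gaussian matrices [1, 10] and for matrices with independent entries [2, 20]. For Gaussian matrices, Oymak et al. [19] obtained linear rates up to the threshold. Khajehnejad et al. [15], again for Gaussian matrices, estimated the stability near the threshold and showed that reweighting [6] passes it. For structured matrices, there is experimental evidence of sharp transitions [18], and there are universality theorems for the asymptotic error of regularized estimators [11].

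Here $A$ is fixed and arbitrary. Its kernel $L$ enters our estimates through

$$d:=\min_{v\in L\setminus\{0\}}\frac{\|v\|_1^2}{\|v\|^2}\in[1,n].$$

We say that $\bar x$ has *density* $p$ if the signs of its entries are independent and equal $1,-1,0$ with probabilities $p/2,\ p/2,\ 1-p$. The magnitudes are arbitrary. We prove the following.

1. Every $A$ has a threshold $p_c$ for (1.2), with a window of width $O(d^{-1/2})$. Below the window, the recovery margin is with high probability at least $(p_c-p)/4$. When $d$ is proportional to $n$, the best error bound constant has exact order $1/(p_c-p)$ (Theorem 3.1).
2. Whatever the value of $d$, a sufficiently small failure probability at one density gives a margin at smaller densities. It also gives recovery of all vectors on a random support of half the density (Theorem 3.2).
3. The projection step of [12], applied to a new formulation and restarted, converges linearly at an explicit rate up to the window (Theorem 3.3).
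4. If the rows are orthonormal and $d$ and $n-m$ are proportional to $n$, then two runs of the algorithm recover signals with Gaussian entries at densities where (1.2) fails (Theorem 4.1).

To our knowledge, such statements were not available for general deterministic matrices. The first is an analogue of the theorem of Tillich and Zémor [23] that linear codes of large minimum distance have sharp decoding thresholds. The step from a margin to a linear rate follows the restart arguments of [9, 22]. The main new point is the estimate of the margin.

Section 2 contains the reformulation and the algorithm. The threshold and the convergence rate are established in Sect. 3. Section 4 treats Gaussian entries, and Sect. 5 concludes.

We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$. We scale $A\ne0$ so that $\|A\|=1$, and $\sigma$ denotes its least nonzero singular value. Thus $\operatorname{cond}(A)=1/\sigma$, and $\sigma=1$ for orthonormal rows. The restriction of $v$ to an index set $S$ is $v_S$, its positive part is $v_+$, and $P_\Omega$ is the projection onto $\Omega$. For weights $w\in[0,1]^n$, we put $\|x\|_w=\sum_iw_i|x_i|$.

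## 2. New formulation and algorithm

For $v\in R^n$, let $\tilde v=(v_+;(-v)_+)\in R^{2n}_+$. For $T\subseteq\{1,\dots,2n\}$, define

$$U(T):=\min\Big\{\sum_{j\notin T}\tilde v_j:\ v\in L,\ \|v\|_1=1\Big\},\qquad \Gamma(T):=2U(T)-1. \tag{2.1}$$

Both functions are nonincreasing in $T$. Let $T(\bar x)$ be the support of $\tilde{\bar x}$. We call $\Gamma(\bar x):=\Gamma(T(\bar x))$ the *margin* of $\bar x$. If $\bar x$ has support $S$ and sign vector $\xi$, then

$$\Gamma(\bar x)=\min\{\|v_{S^c}\|_1-\langle\xi,v\rangle:\ v\in L,\ \|v\|_1=1\}. \tag{2.2}$$

**Proposition 2.1.** *The margin is the largest $\gamma$ such that $\|\bar x+v\|_1\ge\|\bar x\|_1+\gamma\|v\|_1$ for all $v\in L$. The vector $\bar x$ is the unique solution of (1.2) if and only if $\Gamma(\bar x)>0$, and it is not a solution if $\Gamma(\bar x)<0$.*

*Proof.* We have $\|\bar x-v\|_1-\|\bar x\|_1\ge\|v_{S^c}\|_1-\langle\xi,v\rangle$, with equality for small $v$. Now use (2.2) and $L=-L$. □

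**Proposition 2.2.** *Suppose that $\gamma\in(0,1]$ and*

$$\|\bar x+v\|_w\ge\|\bar x\|_w+\gamma\|v\|_1\qquad\forall v\in L. \tag{2.3}$$

*Then, with $\tau=\sqrt{n/d}/\gamma$,*

$$\|x-\bar x\|\le\tau\Big(\frac{\|x\|_w-\|\bar x\|_w}{\sqrt n}+\frac2\sigma\|A(x-\bar x)\|\Big)\qquad\forall x\in R^n. \tag{2.4}$$

*For unit weights and $\Gamma(\bar x)>0$, the least constant $\tau(\bar x)$ in (2.4) satisfies*

$$\max\Big\{\frac1{\Gamma(\bar x)},\sqrt{\frac nd}\Big\}\le\tau(\bar x)\le\frac{1}{\Gamma(\bar x)}\sqrt{\frac nd}. \tag{2.5}$$

*Proof.* Write $x-\bar x=v+h$ with $v\in L$ and $h\perp L$, so that $\|h\|\le\|A(x-\bar x)\|/\sigma$. Then

$$\|x\|_w-\|\bar x\|_w\ge\gamma\sqrt d\,\|v\|-\sqrt n\,\|h\|\ge\gamma\sqrt d\,\|x-\bar x\|-2\sqrt n\,\|h\|,$$

which gives (2.4). For the lower bounds in (2.5), take $x=\bar x-sv$ with $s>0$ small. A minimizer $v$ in (2.2) has $\|v\|\ge n^{-1/2}$ and gives the first bound. A vector $v$ attaining $d$ gives the second. □

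We also need a consequence of Marton's transportation inequality.

**Proposition 2.3** [4, Theorem 8.6]. *Let $\xi$ have independent coordinates with values in a finite set. Suppose that*

$$f(\xi')-f(\xi)\le\sum_{i:\,\xi_i\ne\xi_i'}c_i(\xi)$$

*for all $\xi,\xi'$, where $c_i\ge0$ and $\sum_ic_i(\xi)^2\le V$ for all $\xi$. Then, for $s>0$, each of the events $f-\mathbb Ef\ge s$ and $f-\mathbb Ef\le-s$ has probability at most $e^{-s^2/(2V)}$.*

We now reformulate (1.1), allowing the weighted penalty $\rho\|x\|_w$. As in [12], write $x=\mu-\nu$ with $\mu,\nu\ge0$. In addition, introduce the scaled residual $q=K(Ax-y)$, where $K\ge2$, and put $\lambda=K\rho$. The optimality conditions become a linear variational inequality for $u=(\mu;\nu;q)$ on $\Omega=R^{2n}_+\times R^m$, with mapping

$$F(u)=\big(\lambda w+A^\top q;\ \ \lambda w-A^\top q;\ \ y-A(\mu-\nu)+q/K\big). \tag{2.6}$$

This mapping is monotone, and its Lipschitz constant is at most $\sqrt2+1/K<2$.

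**Algorithm 2.1.**

**Step 0.** Choose an integer $K\ge2$, a parameter $t\in[0,1]$, weights $w$ and a noise bound $\eta\ge0$. Set $x^0=0$ and $j=0$.

**Step 1.** Put $R_j=K\max\{2^{-j}\|y\|,\eta\}$. Use $\lambda=\sigma R_j/(2\sqrt n)$ in (2.6), and set $u^0=(\tilde x^j;0)$.

**Step 2.** For $k=0,\dots,K-1$, compute

$$z^k=P_\Omega\big(u^k-\tfrac12F(u^k)\big),\qquad a^k=u^k-\tfrac12F(u^k)-z^k,$$

$$u^{k+1}=P_{H_k}\big(u^k-\tfrac12F(z^k)-ta^k\big),\qquad H_k=\{u:\langle a^k,u-z^k\rangle\le0\}.$$

**Step 3.** Write $\frac1K\sum_{k<K}z^k=(\mu;\nu;q)$ and set $x^{j+1}=\mu-\nu$. Increase $j$ by one and return to Step 1.

Step 2 is the iteration of [12], which for $t=0$ is the subgradient extragradient method [7]. Both projections are explicit, and an iteration uses two products with $A$ and two with $A^\top$. By the variational characterization of $P_\Omega$, we have $\Omega\subseteq H_k$. Step 1 decreases $\rho$ geometrically, as in continuation methods [14].

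## 3. Convergence

The first two lemmas turn a margin into a rate.

**Lemma 3.1.** *For every $\bar u\in\Omega$,*

$$\langle F(z^k),z^k-\bar u\rangle\le\|u^k-\bar u\|^2-\|u^{k+1}-\bar u\|^2.$$

*Proof.* Omit the index $k$, and write $u^+=u^{k+1}$ and $g=\frac12F(z)+ta$. Since $\bar u\in H_k$, the projection inequality gives

$$\begin{aligned}\|u^+-\bar u\|^2&\le\|u-\bar u\|^2-\|u-u^+\|^2-2\langle g,u^+-\bar u\rangle\\&=\|u-\bar u\|^2-2\langle g,z-\bar u\rangle-\|u-z\|^2-\|u^+-z\|^2+2\langle u-z-g,u^+-z\rangle.\end{aligned}$$

Here $2\langle g,z-\bar u\rangle\ge\langle F(z),z-\bar u\rangle$, again because $\bar u\in H_k$. Moreover,

$$u-z-g=(1-t)a+\tfrac12(F(u)-F(z)),\qquad\langle a,u^+-z\rangle\le0.$$

Hence $2\langle u-z-g,u^+-z\rangle\le2\|u-z\|\,\|u^+-z\|$, and the last three terms have a nonpositive sum. □

**Lemma 3.2.** *Suppose that (2.3) holds, $\|y-A\bar x\|\le\eta$, and $K\ge12\sqrt{n/d}/(\sigma\gamma)$. Then*

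$$\|x^j-\bar x\|\le K\max\{2^{-j}\|y\|,\eta\}\qquad\forall j\ge0. \tag{3.1}$$

*Proof.* Let $\tau=\sqrt{n/d}/\gamma$. Taking $x=0$ in (2.4) gives $\|\bar x\|\le\frac K6(\|y\|+\eta)\le R_0$. If $R_0=0$, then $\bar x$ and all iterates vanish. Otherwise, assume inductively that $\|x^j-\bar x\|\le R:=R_j$.

Let $\bar u=(\tilde{\bar x};\bar q)$ with $\|\bar q\|\le R$. The map $x\mapsto\tilde x$ is nonexpansive, so $\|u^0-\bar u\|^2\le2R^2$. For $z=(\mu;\nu;q)\in\Omega$ and $x=\mu-\nu$, expanding (2.6) gives

$$\langle F(z),z-\bar u\rangle=\lambda\big(w^\top(\mu+\nu)-\|\bar x\|_w\big)+\langle\bar q,A(x-\bar x)\rangle+\langle e+q/K,q-\bar q\rangle.$$

Since $\|e\|\le R/K$, minimizing over $q$ shows that the last term is at least $-\frac K4\|e+\bar q/K\|^2\ge-R^2/K$.

Average Lemma 3.1 over $k$, use $w^\top(\mu+\nu)\ge\|\mu-\nu\|_w$, and maximize over $\bar q$. This yields

$$\lambda\big(\|x^{j+1}\|_w-\|\bar x\|_w\big)+R\|A(x^{j+1}-\bar x)\|\le3R^2/K.$$

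By (2.4), the left side is at least $\sigma R\|x^{j+1}-\bar x\|/(2\tau)$. Therefore

$$\|x^{j+1}-\bar x\|\le\frac{6\tau R}{\sigma K}\le\frac R2\le R_{j+1}.\qquad\square$$

We turn to the margin of a random signal. For $p\in[0,1]$, call a random set $T\subseteq\{1,\dots,2n\}$ *$p$-admissible* if the $n$ intersections $T\cap\{i,i+n\}$ are independent and each index belongs to $T$ with probability $p/2$. For a signal of density $p$, the set $T_p:=T(\bar x)$ is the $p$-admissible set that never contains both $i$ and $i+n$.

The next lemma shows that this set is the least favorable one. Replacing one coordinate at a time, as we do in the proof, is the method of McDiarmid's clutter percolation theorem [17].

**Lemma 3.3.** *If $T$ is $p$-admissible, then $\mathbb P(U(T)\le s)\le\mathbb P(U(T_p)\le s)$ for every $s$.*

*Proof.* Fix $i$ and condition on $T\setminus\{i,i+n\}$. Let $I_0,I_+,I_-,I_2$ be the values of the indicator of $U(T)\le s$ when $T$ contains neither index, only $i$, only $i+n$, or both.

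Monotonicity gives $I_0\le\min\{I_+,I_-\}$. Every $v$ satisfies $\tilde v_i\tilde v_{i+n}=0$, so a minimizer in (2.1) benefits from at most one of the two indices. Hence $I_2=\max\{I_+,I_-\}$, and $I_0+I_2\le I_++I_-$.

If both indices are present with probability $b$, then the conditional probability of $U(T)\le s$ equals

$$(1-p)I_0+\tfrac p2(I_++I_-)+b\,(I_0+I_2-I_+-I_-).$$

Replacing $b$ by $0$ does not decrease it. Make this replacement for $i=1,\dots,n$ in turn. □

Let $G(p):=\mathbb E\,\Gamma(T_p)$ be the mean margin.

**Lemma 3.4.** *For every $A$, the functions*

$$\frac{1+G(p)}{2-p}\quad(0\le p\le1)\qquad\text{and}\qquad\frac{1-G(p)}p\quad(0<p\le1)$$

*are nonincreasing.*

*Proof.* Let $p<p'$ and $r=(p'-p)/(2-p)$. Form $T$ by adding each of the $2n$ indices to $T_p$ independently with probability $r$. Then $T$ is $p'$-admissible. Testing $U(T)$ with a minimizer for $T_p$, and using Lemma 3.3, we obtain

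$$\mathbb EU(T_{p'})\le\mathbb EU(T)\le(1-r)\,\mathbb EU(T_p).$$

Since $1-r=(2-p')/(2-p)$ and $1+G=2\,\mathbb EU$, this is the first assertion.

For the second, generate $T_p$ by retaining each element of $T_{p'}$ independently with probability $p/p'$. The number $1-U(T)$ is the maximum of $\sum_{j\in T}\tilde v_j$ over the vectors in (2.1). Testing with a maximizer for $T_{p'}$ gives $\mathbb E(1-U(T_p))\ge\frac p{p'}\,\mathbb E(1-U(T_{p'}))$. □

We can now prove the main results.

**Theorem 3.1.** *For every $A$, the function $G$ has a unique zero $p_c$, and $d/(4n)\le p_c\le1$. Let $\bar x$ have density $p$, and put $\Delta=|p-p_c|$.*

(i) *If $p<p_c$, then each of the two inequalities*

$$\frac\Delta4\le\Gamma(\bar x)\le\frac{2\Delta}{p_c} \tag{3.2}$$

*fails with probability at most $e^{-d\Delta^2/128}$. When both hold, $\bar x$ is the unique solution of (1.2), and*

$$\max\Big\{\frac{p_c}{2\Delta},\sqrt{\frac nd}\Big\}\le\tau(\bar x)\le\frac4\Delta\sqrt{\frac nd}. \tag{3.3}$$

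(ii) *If $p>p_c$, then $\bar x$ solves (1.2) with probability at most $e^{-d\Delta^2/32}$.*

*Proof.* The function $G$ is a polynomial with $G(0)=1$. If the support of $\bar x$ carries a nonzero $v\in L$, then testing (2.2) with multiples of $v$ and $-v$ gives $\Gamma(\bar x)\le0$. Hence $G(1)\le0$, and a zero $p_c\in(0,1]$ exists. By Lemma 3.4,

$$\begin{aligned}\frac{\Delta}{2-p_c}\le G(p)&\le\frac{\Delta}{p_c}&&\text{if }p<p_c,\\-\frac{\Delta}{p_c}\le G(p)&\le-\frac{\Delta}{2-p_c}&&\text{if }p>p_c.\end{aligned} \tag{3.4}$$

In particular, the zero is unique. The Cauchy–Schwarz inequality gives, for every index set $S$,

$$\|v_S\|_1\le\sqrt{|S|/d}\;\|v\|_1\qquad\forall v\in L. \tag{3.5}$$

Thus $G(p)\ge1-2\sqrt{pn/d}$ by (2.2) and Jensen's inequality, and so $p_c\ge d/(4n)$.

Regard $\Gamma$ as a function of the sign vector, and let $v$ be a minimizer in (2.2) for $\xi$. Then

$$\Gamma(\xi')-\Gamma(\xi)\le\sum_{i:\,\xi_i\ne\xi_i'}2|v_i|,\qquad\sum_i4v_i^2\le\frac4d.$$

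By Proposition 2.3,

$$\mathbb P(\Gamma\ge G(p)+s)\le e^{-ds^2/8},\qquad\mathbb P(\Gamma\le G(p)-s)\le e^{-ds^2/8}. \tag{3.6}$$

Combining (3.4) and (3.6) gives (3.2) when $s=\Delta/4$, and gives (ii) when $s=\Delta/2$. Finally, (3.3) follows from (2.5). □

*Remark 3.1.* The width $d^{-1/2}$ cannot be improved in general. If $L$ is spanned by $(1,\dots,1)^\top$, then $d=n$ and $n\Gamma=n-|S|-|\sum_i\xi_i|$. At $p=1-s/\sqrt n$, the recovery probability tends to $\mathbb P(|g|<s)$, where $g$ is standard normal.

*Remark 3.2.* The theorem also applies to random signs on a uniformly chosen support of size $k$, as in the experiments of [12]. One takes $p=k/n$ and doubles the exceptional probabilities. Indeed, $\Gamma$ is monotone in $T$, and $k$ is a median of the binomial distribution with parameters $n$ and $k/n$.

Theorem 3.1 is informative when $\Delta$ is large compared with $d^{-1/2}$. The next result does not involve $d$. Let $\varphi(p)$ be the probability that a signal of density $p$ is not the unique solution of (1.2).

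**Theorem 3.2.** *Let $A$ be arbitrary and $0\le p<p'\le1$.*

(i) *A signal of density $p$ has margin at least $(p'-p)/4$, except with probability at most $4\varphi(p')/(p'-p)$.*

(ii) *Let $S$ contain each index independently with probability $p'/2$. With probability at least $1-\varphi(p')$, every vector $\bar x$ supported in $S$ is the unique solution of its problem (1.2).*

*Proof.* (i) Take $r$ and $T$ as in the first part of the proof of Lemma 3.4. Condition on a value of $T_p$ with $\Gamma(T_p)\le r/2$. Put $U_0=U(T_p)\le\frac12(1+r/2)$, and let $v$ be a minimizer for $T_p$.

The variable $X=\sum_{j\in T\setminus T_p}\tilde v_j$ lies in $[0,U_0]$ and has mean $rU_0$. Hence $X\ge rU_0/2$ with probability at least $r/2$, and in that case $U(T)\le(1-r/2)U_0\le1/2$. By Lemma 3.3,

$$\tfrac r2\,\mathbb P\big(\Gamma(T_p)\le r/2\big)\le\mathbb P\big(U(T)\le1/2\big)\le\varphi(p').$$

The claim follows because $r\ge(p'-p)/2$.

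(ii) The set $T=\{i,i+n:i\in S\}$ is $p'$-admissible. By Lemma 3.3, $\Gamma(T)>0$ with probability at least $1-\varphi(p')$. Every $\bar x$ supported in $S$ has $T(\bar x)\subseteq T$, and so $\Gamma(\bar x)\ge\Gamma(T)$. □

Part (ii) can also be derived from Pajor's form of the Sauer–Shelah lemma [21]. The version for one sign pattern fixed in advance is the derandomization argument of [5].

As an application, consider a matrix $B$ with unit columns. It is known that $\varphi(p')\le\delta$ whenever the coherence of $B$ and $p'\|B\|^2$ are at most $c/\log(n/\delta)$, for an absolute constant $c>0$; see [24] and [13, Chap. 14]. Part (ii) removes the random signs from this result, for all sign patterns at once, at the price of a factor two in the density.

**Theorem 3.3.** *Let $\bar x$ have density $p<p_c$. Run Algorithm 2.1 with unit weights and*

$$K\ge\frac{48}{\sigma(p_c-p)}\sqrt{\frac nd}. \tag{3.7}$$

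*With probability at least $1-e^{-d(p_c-p)^2/128}$ over the sign vector, the bound*

$$\|x^j-\bar x\|\le K\max\{2^{-j}\|y\|,\eta\}\qquad\forall j\ge0$$

*holds for all magnitudes of the nonzero entries and all noise vectors with $\|e\|\le\eta$. If $p_c$ in (3.7) is replaced by any $p'\in(p,1]$, the same holds with probability at least $1-4\varphi(p')/(p'-p)$.*

*Proof.* The margin depends only on the sign vector. Combine Proposition 2.1 and Lemma 3.2 with Theorem 3.1(i) or Theorem 3.2(i). □

For bounded $\operatorname{cond}(A)$ and $d$ proportional to $n$, one may thus take $K=O(1/(p_c-p))$, whatever the dimension. Standard estimates for $d$ are available; see [13]. For columns of equal length, $d$ exceeds the reciprocal of the coherence. If a multiple of $A$ has restricted isometry constant at most $1/2$ at order $s$, then $d\ge s/8$. Restricted isometry at an arbitrarily small proportional order therefore suffices for a dimension-free rate at any fixed distance below $p_c$, provided that $\operatorname{cond}(A)$ is bounded.

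## 4. Signals with Gaussian entries

The experiments of [12] use orthonormal rows, proportional dimensions and Gaussian nonzero entries. We show that in this setting $p_c$ can be passed. Fix $\kappa\in(0,1)$ and assume that

$$AA^\top=I,\qquad d\ge\kappa n,\qquad m\le(1-\kappa)n. \tag{4.1}$$

In this section, $c$ and $C$ denote positive constants that depend only on $\kappa$. "With high probability" means with probability at least $1-Ce^{-cn}$, so we may assume that $n$ is large.

We have $\kappa/4\le p_c\le1-\kappa/2$. The lower bound is in Theorem 3.1. If the upper bound failed, a signal of density $1-3\kappa/4$ would, with high probability, have both a positive margin and more than $m$ nonzero entries. This is impossible, since its support would carry a nonzero kernel vector.

The first step is to show that the problem with known support is still well conditioned at $p_c$. We use two classical facts [16, Chaps. 3 and 4]. Let $D\subset R^n$ be compact, let $\zeta$ be a vector of independent random signs, and let $g$ be standard Gaussian.

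- *Contraction principle.* If $|b_i|\le M$ for all $i$, then $\mathbb E\max_{v\in D}\sum_ib_i\zeta_iv_i\le M\,\mathbb E\max_{v\in D}\langle\zeta,v\rangle$.
- *Sudakov's inequality.* If $D$ contains $N$ points at mutual Euclidean distance at least $s$, then $s\sqrt{\log N}$ is at most an absolute constant times $\mathbb E\max_{v\in D}\langle g,v\rangle$.

**Lemma 4.1.** *Assume (4.1), and let $S_0$ contain each index independently with probability $p_c$. There is $\gamma_0=\gamma_0(\kappa)>0$ such that, with high probability,*

$$W(S_0):=\min\{\|v_{S_0^c}\|_1:\ v\in L,\ \|v\|_1=1\}\ge\gamma_0.$$

*Proof.* Let $\theta\in(0,\kappa/2)$ be small. It will be fixed below, and the constants $C$ do not depend on it. Let $S$ be a random set of density $p'=p_c+\theta$, and put

$$D=\{v\in L:\ \|v\|_1\le1,\ \|v_{S^c}\|_1\le\theta\}.$$

We first bound the size of $D$. Let $\xi$ equal $\zeta$ on $S$ and vanish elsewhere. By (2.2), $\langle\zeta,v\rangle\le|\Gamma(\xi)|+2\theta$ for all $v\in D$. By (3.4) and (3.6), $\mathbb E|\Gamma(\xi)|\le\theta/p_c+Cd^{-1/2}\le C\theta$ for large $n$. Markov's inequality shows that, with probability at least $1/2$ over $S$,

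$$\mathbb E_\zeta\max_{v\in D}\langle\zeta,v\rangle\le C\theta.$$

Fix such an $S$. Split the coordinates of $g$ according to whether their modulus exceeds $M=4\sqrt{\log(1/\theta)}$. The larger coordinates form a vector of expected norm at most $C\theta^2\sqrt n$, while $\|v\|\le(\kappa n)^{-1/2}$ on $D$. Applying the contraction principle to the other coordinates, conditionally on their moduli, gives

$$\mathbb E\max_{v\in D}\langle g,v\rangle\le C\theta\sqrt{\log(1/\theta)}.$$

Points at $\ell_1$-distance more than $1/2$ are at Euclidean distance at least $1/(2\sqrt n)$. By Sudakov's inequality, every subset of $D$ is therefore covered by at most

$$N=\exp\big(Cn\theta^2\log(1/\theta)\big)$$

$\ell_1$-balls of radius $1/2$ centered in that subset.

We next refine this covering on the set

$$V=\{v\in L:\ \|v\|_1=1,\ \|v_{S^c}\|_1\le\theta^2/8\}\subseteq D.$$

If $v,v'\in V$, $s\ge\theta/4$ and $\|v-v'\|_1\le s$, then $(v-v')/s\in D$. So the part of $V$ in an $\ell_1$-ball of radius $s\ge\theta/4$ centered in $V$ is covered by at most $N$ such balls of radius $s/2$. Repeated halving produces a $(\theta/4)$-net of $V$ in the $\ell_1$-norm with at most $\exp(Cn\theta^2\log^2(1/\theta))$ points.

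Finally, let $Q$ be an independent random set of density $r=\theta/p'\ge\theta$. Before conditioning on $S$, the set $S\setminus Q$ is distributed as $S_0$. For $v\in V$ and $s>0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$\mathbb E\,e^{-s\|v_Q\|_1}\le\exp\Big(-sr+\frac{s^2r}{2d}\Big).$$

Taking $s=d/2$, we get $\mathbb P(\|v_Q\|_1\le r/2)\le e^{-rd/8}\le e^{-\theta\kappa n/8}$.

Fix $\theta$ so small that $C\theta\log^2(1/\theta)\le\kappa/16$. A union bound over the net then shows that, with probability at least $1/2$, all $v\in V$ satisfy $\|v_Q\|_1\ge\theta/4$. The other vectors of $L$ with $\|v\|_1=1$ have $\|v_{S^c}\|_1>\theta^2/8$.

Thus $W(S_0)\ge\theta^2/8$ with probability at least $1/4$, and $\mathbb EW(S_0)\ge\theta^2/32$. Proposition 2.3 applies to $W$ with $c_i=|v_i|$, where $v$ is a minimizer. It gives the claim with $\gamma_0=\theta^2/64$. □

The following scheme treats the smallest entries as noise in a first run, an idea used for Gaussian matrices in [15]. It then removes the penalty on the estimated support, as in [25].

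**Algorithm 4.1.**

**Step 0.** Choose $\varepsilon\in(0,1)$. Put $K=\lceil768/(\kappa^{3/2}\varepsilon)\rceil$ and $J=\lceil\log_2(2\varepsilon^{-3/2})\rceil$.

**Step 1.** Run Algorithm 2.1 with unit weights and noise bound $2\varepsilon^{3/2}\sqrt n$. Set $\hat x=x^J$ and $\hat S=\{i:|\hat x_i|>\varepsilon^{1/3}\}$.

**Step 2.** Run Algorithm 2.1 with noise bound $\eta$, taking $w_i=0$ on $\hat S$ and $w_i=1$ elsewhere.

**Theorem 4.1.** *For every $\kappa\in(0,1)$ there are $\varepsilon,c_0>0$ with the following property. Let $A$ satisfy (4.1). Let the entries of $\bar x$ be independent, each standard normal with probability $p$ and zero otherwise, where*

$$p\le p_c+c_0.$$

*Then, with high probability, the iterates in Step 2 of Algorithm 4.1 satisfy (3.1) whenever $\|e\|\le\eta\le c_0\sqrt n$. The numbers $K$ and $J$ depend only on $\kappa$. If moreover $p\ge p_c+c_0/2$, then with high probability $\bar x$ does not solve (1.2).*

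*Proof.* Put $c_0=\min\{\kappa\varepsilon/16,\ \varepsilon^{3/2}\}$, where $\varepsilon$ is chosen at the end. Let $\bar x^\varepsilon$ be obtained from $\bar x$ by deleting the entries of modulus at most $\varepsilon$. A standard normal variable has modulus at most $\varepsilon$ with probability between $\varepsilon/2$ and $4\varepsilon/5$. Hence $\bar x^\varepsilon$ has density at most

$$(p_c+c_0)(1-\varepsilon/2)\le p_c-\kappa\varepsilon/16.$$

By Theorem 3.1 and Chernoff bounds, with high probability,

$$\Gamma(\bar x^\varepsilon)\ge\kappa\varepsilon/64,\qquad\|\bar x-\bar x^\varepsilon\|\le\varepsilon^{3/2}\sqrt n,\qquad\|\bar x\|\le2\sqrt n.$$

In that case $\|y-A\bar x^\varepsilon\|\le2\varepsilon^{3/2}\sqrt n$ and $\|y\|\le3\sqrt n$. Lemma 3.2, applied to $\bar x^\varepsilon$, gives

$$\|\hat x-\bar x\|\le(2K+1)\varepsilon^{3/2}\sqrt n\le C_1\sqrt{\varepsilon n}, \tag{4.2}$$

where $C_1$ depends on $\kappa$ but not on $\varepsilon$. This step relies on the lower bound in (3.2) being linear in $\Delta$.

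Let $S$ be the support of $\bar x$. An index in the symmetric difference $S\triangle\hat S$ satisfies either $0<|\bar x_i|\le2\varepsilon^{1/3}$ or $|\hat x_i-\bar x_i|\ge\varepsilon^{1/3}$. With high probability there are at most $2\varepsilon^{1/3}n$ indices of the first kind. By (4.2), there are at most $C_1^2\varepsilon^{1/3}n$ of the second kind.

Couple $S$ with a set $S_0$ of density $p_c$ so that $|S\setminus S_0|\le2c_0n$ with high probability. Then $E=(S\triangle\hat S)\cup(S\setminus S_0)$ has at most $(C_1^2+4)\varepsilon^{1/3}n$ elements. By Lemma 4.1 and (3.5), with high probability every $v\in L$ satisfies

$$\begin{aligned}\|\bar x+v\|_w-\|\bar x\|_w&\ge\|v_{(S\cup\hat S)^c}\|_1-\|v_{S\setminus\hat S}\|_1\\&\ge\|v_{S_0^c}\|_1-2\|v_E\|_1\\&\ge\Big(\gamma_0-2\sqrt{(C_1^2+4)\varepsilon^{1/3}/\kappa}\Big)\|v\|_1.\end{aligned}$$

Choose $\varepsilon=\varepsilon(\kappa)$ so small that the last bracket is at least $\kappa\varepsilon/64$. Then Lemma 3.2 applies to the second run with the same $K$. The final assertion follows from Theorem 3.1(ii). □

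## 5. Conclusion

For signals with random support and signs, we proved that the mean margin of $\ell_1$-minimization crosses zero linearly at a single density, whatever the sensing matrix. This gives a transition window of width $O(d^{-1/2})$, two-sided estimates of the error bound constant, and an explicit linear rate for a projection-type algorithm without line search. Under (4.1), the rate is dimension-free, and for Gaussian entries one reweighting passes the threshold.

We have not computed the value of $p_c$, which depends on the matrix, and the gain $c_0$ in Theorem 4.1 is small and has not been optimized. The rates describe convergence to the signal, up to the noise. We make no claim about the rate of convergence to the minimizer of (1.1) for a fixed $\rho$.
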